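# When bounded dynamic regret is exponential stability: a joint spectral radius criterion for smooth closed loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a necessary and sufficient condition for the dynamic regret of a control algorithm to be bounded linearly in the path length, with no dwell time imposed on the cost functions. We consider a compact class of costs and finite-dimensional closed loops that are detectable, have bounded trajectories, and are $C^2$ near their equilibria. The condition is that each equilibrium attracts all trajectories under all cost sequences with the corresponding minimizer, and that the associated Jacobians have joint spectral radius less than one. It is equivalent to uniform exponential stability on bounded sets under these sequences. We prove necessity in two cases. The first has no disturbances, costs of linear growth, and closed loops that are Lyapunov stable, nonsingular, or analytic. The second has costs of quadratic growth and disturbances acting on all closed-loop states, whose norms are added to the path length. Examples show that neither growth order can be increased.

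## 1. INTRODUCTION

An algorithm that controls a system under unknown, time-varying costs is often certified by a bound on its dynamic regret. Such bounds are typically linear in the path length of the optimal steady states [2] and, under process noise, also in the accumulated size of the noise [3]. It is natural to ask which stability property such a certificate expresses.

Nonhoff and Müller [1] initiated the study of this question. They deduce asymptotic stability from bounded regret when the regret lies between two $\mathcal K_\infty$ functions of the initial error. Under further hypotheses, they show that a summable $\mathcal{KL}$ bound is necessary for costs of linear growth. They also show that a summable bound which is linear in the initial error is sufficient, provided the costs have a large average dwell time. They leave open whether there is a necessary and sufficient condition, whether the dwell time can be removed, and what happens under process noise. For linear systems with linear policies, Karapetyan et al. [4] relate stability to regret that is linear in the horizon.

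We answer these three questions for closed loops that are smooth near their equilibria, detectable, and have bounded trajectories. Switching between costs with the same minimizer adds nothing to the path length, so the criterion must involve this switching. Theorem 1 shows that bounded dynamic regret is *equivalent* to exponential stability under such switching in two cases:

- **(A)** There are no disturbances, the costs grow linearly away from their minimizers, and the closed loop is Lyapunov stable, nonsingular, or analytic.
- **(B)** Disturbances act on all closed-loop states, and the costs grow at least quadratically near their minimizers. This includes strongly convex costs.

In case (A), changes of the minimizer need not excite any particular mode. If a stable closed loop violates the spectral condition, its regret is at least of order $\log T$ on a cost sequence of path length zero (Theorem 2).

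The main difficulty is necessity. Datko-type theorems [5, 6] deduce exponential stability from a homogeneous estimate $\sum_t\|z_t\|^p\le C\|z_0\|^p$. A regret bound does not have this form. In case (A) it only says that a sum is finite, and in case (B) it bounds squares by first powers. Smoothness therefore has to be used (compare [7] and Example 1). Nor is it enough to study constant or periodic cost sequences (Example 2).

In case (A), we show that summable trajectories cannot shrink volume in the marginal directions of the linearization. This adapts the distortion argument of Denjoy and Schwartz [8]. In case (B), a parity argument for the topological degree [12] handles a single map, and a rescaling limit reduces arbitrary switching to a single map. Both proofs use a splitting along extremal matrix products. Such splittings go back to Morris [9], and their relation to singular value gaps to Bochi and Gourmelon [10]. We prove the version we need, using also a recurrence argument of Elsner [11]. Sufficiency follows the classical reasoning for slowly varying systems [13].

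Section 2 introduces the setting. Section 3 contains the results and two examples, and Section 4 concludes. Two linear-algebraic lemmas are proved in the Appendix.

*Notation:* $\|\cdot\|$ is the Euclidean norm or its induced norm, and $\mathbb B_\delta$ is the closed ball of radius $\delta$ about $0$. For a finite sequence of vectors, $\|\mathbf v\|_q=(\sum_t\|v_t\|^q)^{1/q}$. For matrices $A_0,A_1,\dots$, we write $A_{t,s}=A_{t-1}\cdots A_s$ and $A_{s,s}=I$. The $k$th exterior power of $A$ is $\wedge^kA$. Its norm is the product of the $k$ largest singular values of $A$. The spectral radius is $\rho(A)$, and the joint spectral radius of a compact set $\mathcal M$ of matrices is
$$\rho(\mathcal M)=\lim_{t\to\infty}\ \max_{A_0,\dots,A_{t-1}\in\mathcal M}\|A_{t,0}\|^{1/t}.$$
Lebesgue measure is denoted by $\operatorname{vol}$. The positive constants $c,C$ may change from line to line.

## 2. SETTING

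Consider a system $x_{t+1}=f(x_t,u_t)$ and costs $L_t\in\mathcal V$, where $L_t$ is revealed after $u_t$ has been chosen. As in [1, Assumption 2], the algorithm has a finite-dimensional state $\xi_t$ and uses the most recently revealed cost. With $z=(x,\xi)\in\mathbb R^d$, the closed loop is
$$z_{t+1}=F_{L_{t-1}}(z_t)+w_t,\qquad u_t=h_{L_{t-1}}(z_t).\tag{1}$$
It is initialized with $(z_0,L_{-1})$. The disturbance $w_t\in\mathbb B_{\bar w}$ models process noise and errors in the update of the algorithm. The bound $\bar w\ge0$ is fixed, and $\bar w=0$ is the setting of [1]. We write $y_t=(x_t,u_t)$.

**Assumption 1.** The class $\mathcal V$ is a compact metric space. Each $L\in\mathcal V$ has an optimal steady state $\zeta_L=(\theta_L,\eta_L)$, which depends continuously on $L$. There is $p\ge1$ such that, on every bounded set and for some $c,l>0$,
$$c\|y-\zeta_L\|^p\le L(y)\le l\|y-\zeta_L\|\qquad\text{for all }L\in\mathcal V.$$

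The case $p=1$ corresponds to the costs in [1, Proposition 1], and $p=2$ covers strongly convex costs. Let $\zeta_t=\zeta_{L_t}$ and $\mathcal V_\zeta=\{L\in\mathcal V:\zeta_L=\zeta\}$. Throughout, $\zeta=(\theta,\eta)$ ranges over the optimal steady states.

**Assumption 2.** There is a Lipschitz map $\zeta\mapsto z_\zeta=(\theta,\xi_\zeta)$ such that $F_L(z_\zeta)=z_\zeta$ and $h_L(z_\zeta)=\eta$ for all $L\in\mathcal V_\zeta$. The map $(L,z)\mapsto F_L(z)$ is continuous, and $h_L$ is Lipschitz on bounded sets, uniformly in $L$. For $e$ in a fixed neighborhood of $0$, the map $F_L(z_{\zeta_L}+e)$ is $C^2$ in $e$, with derivatives continuous in $(L,e)$.

Differentiability is required only near the equilibria, so saturations and projections may act elsewhere. We define the compact sets
$$\mathcal J_\zeta=\{DF_L(z_\zeta):L\in\mathcal V_\zeta\}.$$

**Assumption 3.** For every bounded set of initial states, the trajectories of (1) remain in a common bounded set. Moreover, there are $C$ and $\lambda\in(0,1)$ such that these trajectories satisfy
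$$\|z_t-z_\zeta\|\le C\lambda^t\|z_0-z_\zeta\|+C\sum_{s=0}^t\lambda^{t-s}\big(\|y_s-\zeta\|+\|w_s\|\big)$$
whenever all costs belong to one set $\mathcal V_\zeta$.

The second requirement is detectability. It excludes slow modes of the algorithm that the cost does not see. It holds automatically for static feedback and for algorithms whose state consists of finitely many past states and inputs.

Since $L_t(\zeta_t)=0$, the dynamic regret is $\mathcal R_T=\sum_{t=0}^TL_t(y_t)$.

**Definition 1.** The algorithm achieves *bounded dynamic regret* if, for every initialization, there is $C$ such that
$$\mathcal R_T\le C\Big(1+\sum_{t=1}^T\|\zeta_t-\zeta_{t-1}\|+\sum_{t=0}^{T-1}\|w_t\|\Big)$$
for all $T$, all cost sequences in $\mathcal V$, and all disturbances in $\mathbb B_{\bar w}$.

For $\bar w=0$, this is [1, Definition 2]. For $\bar w>0$, it is a bound of the form obtained in [3].

Suppose all costs belong to $\mathcal V_\zeta$. Then Assumptions 1 and 3 and Young's convolution inequality give, for every $q\ge p$,
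$$\sum_{t=0}^T\|z_t-z_\zeta\|^q\le C\Big(1+\mathcal R_T+\sum_{t=0}^{T-1}\|w_t\|\Big),\tag{2}$$
where $C$ may depend on $z_0$ and $q$.

When there are no disturbances, we use one more assumption.

**Assumption 4.** For each $\zeta$, at least one of the following holds.

- (a) For every cost sequence in $\mathcal V_\zeta$, the point $z_\zeta$ is Lyapunov stable for (1) with $w\equiv0$.
- (b) Every $F_L$ with $L\in\mathcal V_\zeta$ is nonsingular, i.e., preimages of null sets are null sets.
- (c) Every $F_L$ with $L\in\mathcal V_\zeta$ is real analytic on $\mathbb R^d$.

Condition (a) holds if the regret along these sequences is bounded by a $\mathcal K_\infty$ function of the initial error, in analogy with [1, Assumption 3]. Condition (b) holds for $C^1$ maps whose Jacobian is invertible almost everywhere. Conditions (b) and (c) presuppose no stability.

## 3. MAIN RESULTS

**Theorem 1.** *Let Assumptions 1–3 hold, and consider the following statements.*

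- (i) *The algorithm achieves bounded dynamic regret.*
- (ii) *For every $\zeta$, we have $\rho(\mathcal J_\zeta)<1$, and every undisturbed trajectory with costs in $\mathcal V_\zeta$ converges to $z_\zeta$.*
- (iii) *For every bounded set of initial states, there are $C$ and $\lambda\in(0,1)$ such that, for every $\zeta$, all undisturbed trajectories with costs in $\mathcal V_\zeta$ satisfy $\|z_t-z_\zeta\|\le C\lambda^t\|z_0-z_\zeta\|$.*

*Then (ii) and (iii) are equivalent and imply (i). All three statements are equivalent in each of the following cases:*

- (A) *$\bar w=0$, $p=1$, and Assumption 4 holds;*
- (B) *$\bar w>0$ and $p\le2$.*

**Remark 1.** (Constant costs) Suppose each cost is determined by its minimizer, as in setpoint tracking. Then (ii) only concerns constant costs, and it yields bounded regret even if the cost changes at every step. Furthermore, applying case (A) to a single cost shows that a summable $\mathcal{KL}$ bound for $z$ implies an exponential bound that is linear in the initial error on bounded sets. For these closed loops, the two decay conditions of [1] therefore coincide on bounded sets.

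By (2), statement (i) implies the convergence required in (ii). Statement (iii) implies (ii) by differentiation at $z_\zeta$. Section 3.1 proves that (ii) implies (i) and (iii). Sections 3.2 and 3.3 prove that (i) implies $\rho(\mathcal J_\zeta)<1$ in cases (A) and (B), respectively.

### 3.1. Stability implies bounded regret without dwell time

**Proof that (ii) implies (i) and (iii).** Fix a bounded set of initial states. Let
$$e_t=z_t-z_{\zeta_{t-1}},\qquad \Delta_t=\|w_t\|+\|\zeta_t-\zeta_{t-1}\|,\qquad \tilde F_L(e)=F_L(z_{\zeta_L}+e)-z_{\zeta_L}.$$
Then $\|e_{t+1}-\tilde F_{L_{t-1}}(e_t)\|\le C\Delta_t$, and $\|e_t\|\le R$ for some $R$.

We claim that there are $N$ and $C$ with the following property. For every trajectory and every time $s$, there is $s'\in(s,s+N]$ such that
$$\|e_{s'}\|\le\tfrac12\|e_s\|+CD_s,\qquad \max_{s\le t<s'}\|e_t\|\le C(\|e_s\|+D_s),\tag{3}$$
where $D_s=\sum_{t=s}^{s+N-1}\Delta_t$.

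First, let $A_t=D\tilde F_{L_{t-1}}(0)$. There is $N_1$ such that $\sum_{t=s}^{s+N_1-1}\Delta_t\le1/N_1$ implies $\|A_{s',s}\|\le1/4$ for some $s'\in(s,s+N_1]$. Otherwise, shift counterexamples to $s=0$ and let $N_1\to\infty$. By compactness, a subsequence of the cost sequences converges termwise. Its limit lies in a single set $\mathcal V_\zeta$ and has $\|A_{t,0}\|\ge1/4$ for all $t$, contradicting $\rho(\mathcal J_\zeta)<1$.

Taylor's theorem over at most $N_1$ steps now gives $r\in(0,1/N_1]$ such that (3) holds whenever $N\ge N_1$, $\|e_s\|\le r$ and $D_s\le r$.

Second, there is $N\ge1/r$ such that $D_s\le1/N$ implies $\|e_{s'}\|\le r/2$ for some $s'\in(s,s+N]$. Otherwise, the same limit argument produces an undisturbed trajectory with costs in one set $\mathcal V_\zeta$ that does not converge to $z_\zeta$. This proves (3) when $\|e_s\|\ge r$ and $D_s\le1/N$, provided $C\ge R/r$. Finally, if $D_s>1/N$, then (3) holds for $C\ge RN$. The claim follows.

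Apply (3) along the times $s_0=0$, $s_{i+1}=s_i'$. If $\Delta\equiv0$, we obtain $\|e_t\|\le C2^{-\lfloor t/N\rfloor}\|e_0\|$, which is (iii).

In general, set $L_t=L_T$ and $w_t=0$ for $t\ge T$. Since $\sum_iD_{s_i}\le N\sum_t\Delta_t$, summing (3) gives
$$\sum_t\|e_t\|\le C\Big(\|e_0\|+\sum_t\Delta_t\Big).$$
Assumptions 1 and 2 give $L_t(y_t)\le C(\|e_t\|+\Delta_t)$. Since $\|\zeta_0-\zeta_{-1}\|$ is bounded, (i) follows. $\square$

### 3.2. Necessity for costs of linear growth

The next lemma isolates $k$ directions in which a marginal family of matrices does not shrink volume.

**Lemma 1.** *Let $\mathcal M\subset\mathbb R^{d\times d}$ be compact with $\rho(\mathcal M)=1$. There are integers $1\le k\le d$ and $N\ge1$, and constants $c_0,\varepsilon,\kappa,K>0$, such that (a)–(d) hold. Here a sequence $(A_t)$ in $\mathcal M$ is called regular if its blocks $G_j=A_{(j+1)N,jN}$ satisfy $\|\wedge^k(G_{j+1}G_j)\|\ge c_0/2$ for all $j$.*

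(a) *Some sequence satisfies $\|\wedge^kA_{t,s}\|\ge c_0$ for all $s\le t$. In particular, it is regular.*

(b) *There are regular periodic sequences, indexed by $i$, whose products $U_i$ over one period satisfy $\rho(\wedge^kU_i)\to1$.*

*For a regular sequence, use at time $jN$ the orthonormal coordinates $\mathbb R^k\times\mathbb R^{d-k}$ given by the right singular vectors of $G_j$, in decreasing order of singular values.*

(c) *If $\|G-G_j\|\le\varepsilon$ and $\|H\|\le\kappa$, then*
$$G\begin{bmatrix}I\\H\end{bmatrix}=\begin{bmatrix}I\\H^+\end{bmatrix}D$$
*with $D$ invertible and $\|H^+\|\le\kappa/2$. The map $H\mapsto H^+$ has Lipschitz constant at most $1/2$, and $\|[-H^+\ \ I]Gv\|\le\frac12\|[-H\ \ I]v\|$ for all $v$.*

(d) *If $\|G_j'-G_j\|\le\varepsilon$ for $j<J$ and $\|H\|\le\kappa$, then the upper $k\times k$ block $D$ of $G'_{J-1}\cdots G_0'\left[\begin{smallmatrix}I\\H\end{smallmatrix}\right]$ satisfies*
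$$|\det D|\ge\|\wedge^kA_{JN,0}\|\exp\Big(-K-K\sum_{j<J}\|G_j'-G_j\|\Big).$$

See Appendix A for the proof. If $k=d$, the matrices $H$ are empty.

**Theorem 2.** *Let Assumptions 1–4 hold with $p=1$ and $\bar w=0$, and suppose $\rho(\mathcal J_\zeta)\ge1$. Then there is a cost sequence in $\mathcal V_\zeta$ for which*
$$\liminf_{T\to\infty}\frac{\mathcal R_T}{\log T}>0\tag{4}$$
*holds at the following initial states. Under Assumption 4(a), it holds for almost every $z_0$ near $z_\zeta$. Under Assumption 4(b) or 4(c), it holds for almost every $z_0$ whose trajectory converges to $z_\zeta$.*

Under (i), all these trajectories converge and have finite regret. Theorem 2 therefore completes case (A) of Theorem 1.

**Proof.** Translate $z_\zeta$ to $0$ and put $\varrho=\rho(\mathcal J_\zeta)$. Take the sequence from Lemma 1(a) for $\mathcal M=\mathcal J_\zeta/\varrho$, and choose costs in $\mathcal V_\zeta$ with $DF_{L_{t-1}}(0)=\varrho A_t$.

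Let $\Psi_j$ be the map $z_{jN}\mapsto z_{(j+1)N}$, and let $\Psi_{j,i}=\Psi_{j-1}\circ\dots\circ\Psi_i$. By Assumption 2, there are $\delta,K_1>0$ such that all $\Psi_j$ are $C^1$ near $\mathbb B_\delta$ and
$$\|\varrho^{-N}D\Psi_j(z)-G_j\|\le K_1\|z\|\le\varepsilon\qquad(z\in\mathbb B_\delta).\tag{5}$$
Let $\Gamma_i$ be the Borel set of all $z$ such that $\Psi_{j,i}(z)\in\mathbb B_\delta$ for every $j\ge i$ and
$$\liminf_{J\to\infty}\frac1{\log J}\sum_{j=i}^{i+J-1}\|\Psi_{j,i}(z)\|=0.$$
Note that $\Psi_{j,i}(\Gamma_i)\subseteq\Gamma_j$. By (2), a trajectory that violates (4) and stays in $\mathbb B_\delta$ from time $iN$ on has $z_{iN}\in\Gamma_i$.

*Step 1: If $g$ is $C^1$ on an open ball in $\mathbb R^k$ and $\|Dg\|\le\kappa$, then $E=\{a:(a,g(a))\in\Gamma_i\}$ is a null set.*

Shifting the sequence, we may take $i=0$. Put $z^j(a)=\Psi_{j,0}(a,g(a))$, and let $\pi_j(a)\in\mathbb R^k$ be the first component of $z^j(a)$.

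Each $\pi_j$ is injective on $E$. Indeed, for distinct $a,a'\in E$, the vector $z^0(a)-z^0(a')$ is nonzero and lies in the graph of a matrix of norm at most $\kappa$. This difference is propagated by averages of $D\Psi_j$ over segments in $\mathbb B_\delta$. By (5) and Lemma 1(c), it remains in such a graph, and its first component never vanishes.

Let $\gamma=1/(2KK_1)$ and
$$E_J=\Big\{a\in E:\sum_{j<J}\|z^j(a)\|\le\gamma\log J\Big\}.$$
Since $\varrho\ge1$, Lemma 1(a), (d) and (5) give
$$|\det D\pi_j(a)|\ge c_0e^{-K}J^{-1/2}\qquad(a\in E_J,\ j<J).$$
For each $a\in E_J$, at least half of the indices $j<J$ satisfy $\|z^j(a)\|\le2\gamma(\log J)/J$. Hence, for some $j<J$, this inequality holds on a subset of $E_J$ of measure at least $\operatorname{vol}(E_J)/2$. The change of variables formula for the injective map $\pi_j$ on this subset yields
$$\operatorname{vol}(E_J)\le CJ^{1/2}\Big(\frac{\log J}{J}\Big)^k.$$
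These bounds are summable along $J=2^m$. The partial sums defining $\Gamma_0$ are nondecreasing, so every point of $E$ belongs to infinitely many of the sets $E_{2^m}$. The Borel–Cantelli lemma shows that $E$ is null.

*Step 2: Conditions (a) and (b).* Step 1 with constant maps $g$ and Fubini's theorem show that each $\Gamma_i$ is null in $\mathbb R^d$. Under (a), all trajectories starting near $0$ stay in $\mathbb B_\delta$, so those violating (4) start in $\Gamma_0$. Under (b), the convergent trajectories violating (4) start in the null set $\bigcup_i\Psi_{i,0}^{-1}(\Gamma_i)$.

*Step 3: Condition (c).* Let $r_{j,i}$ be the maximal rank of $D\Psi_{j,i}$ on $\mathbb R^d$. It is nonincreasing in $j$ and nondecreasing in $i$. After discarding finitely many initial blocks, we may assume that $\lim_jr_{j,i}=r$ is independent of $i$. By analyticity, almost every $z$ satisfies $\operatorname{rank}D\Psi_{j,0}(z)=r_{j,0}$ for all $j$.

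Suppose some $X=\Psi_{i,0}^{-1}(\Gamma_i)$ has positive measure. Choose a density point $z\in X$ with this rank property. For large $j>i$, the inclusion
$$\operatorname{im}D\Psi_{j,0}(z)\subseteq\operatorname{im}D\Psi_{j,i}(\Psi_{i,0}(z))$$
is an equality, because the left side has dimension $r$ and the right side has dimension at most $r$.

By (5) and Lemma 1(c), the right side contains the graph of a matrix of norm at most $\kappa/2$. Thus $D\Psi_{j,0}(z)$ maps some $k$-dimensional subspace $V$ isomorphically onto this graph. Near $z$, the map $\Psi_{j,0}$ therefore sends each translate of $V$, locally diffeomorphically, onto graphs of the kind considered in Step 1.

Since $\Psi_{j,0}(X)\subseteq\Gamma_j$, each translate meets $X$ near $z$ in a set of $k$-dimensional measure zero. By Fubini's theorem, this contradicts the choice of $z$. Hence $\bigcup_i\Psi_{i,0}^{-1}(\Gamma_i)$ is again null. $\square$

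### 3.3. Necessity for costs of quadratic growth

Let $\mathcal F$ be a family of maps that are defined near $0$ and fix $0$. We say that $\mathcal F$ has *property (G)* if there are $C,\delta>0$ such that
$$\sum_{t=0}^T\|z_t\|^2\le C\sum_{t=0}^{T-1}\|z_{t+1}-F_t(z_t)\|\tag{G}$$
for all $T$, all $F_t\in\mathcal F$, and all sequences in $\mathbb B_\delta$ with $z_0=0$. For continuous maps, any fixed composition of members of $\mathcal F$ inherits (G): decrease $\delta$ and insert the intermediate states.

In case (B), statement (i) implies (G) for $\{F_L:L\in\mathcal V_\zeta\}$, after $z_\zeta$ is translated to $0$. Indeed, by Definition 1 and (2), all trajectories starting at $0$ with costs in $\mathcal V_\zeta$ satisfy
$$\sum_t\|z_t\|^2\le C\Big(1+\sum_t\|w_t\|\Big).$$
A finite trajectory continued without disturbances therefore tends to $0$. It can then be returned exactly to $0$ by an arbitrarily small disturbance. Repeating this loop and dividing by the number of repetitions removes the additive constant. Finally, for small $\delta$, every sequence in $\mathbb B_\delta$ is a trajectory with disturbances in $\mathbb B_{\bar w}$.

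Case (B) of Theorem 1 thus follows from the next result.

**Theorem 3.** *Let $\mathcal F$ be a family of $C^2$ maps on a closed ball about $0$, each fixing $0$, that is compact in the $C^2$ topology. If $\mathcal F$ has property (G), then $\rho(\{DF(0):F\in\mathcal F\})<1$.*

We first treat a single map.

**Proposition 1.** *If a $C^2$ map $F$ with $F(0)=0$ has property (G), then $\rho(DF(0))<1$.*

**Proof.** Write $F(x)=Ax+Q(x)+o(\|x\|^2)$, with $Q$ homogeneous quadratic. Apply (G) to the sequence $0,x,F(x),F^2(x),\dots$. For small $x$, induction shows that the orbit stays in $\mathbb B_\delta$ and that $\sum_t\|F^t(x)\|^2\le C\|x\|$. Hence $0$ is asymptotically stable, and $\rho(A)\le1$. Suppose that $\rho(A)=1$.

*Case 1: Some eigenvalue is a root of unity.* Passing to an iterate, we may assume that $M=I-A$ is singular. Put $h(x)=x-F(x)$. Applying (G) to $0,x,x,\dots$ and letting $T\to\infty$ gives
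$$\|h(x)\|\ge\|x\|^2/C.\tag{6}$$
Let $\Pi$ be the orthogonal projection onto $(\operatorname{im}M)^\perp$, and let $q=\Pi Q|_{\ker M}$. For $v\in\ker M\setminus\{0\}$, choose $y$ with $My=(I-\Pi)Q(v)$. Then
$$h(sv+s^2y)=-s^2q(v)+o(s^2),$$
so (6) implies $q(v)\ne0$.

Thus $q$ is a proper even map between spaces of the same positive dimension. The preimages of a nonzero regular value come in pairs $\pm v$, so the degree of $q$ is even.

Write $x=v+y$ with $v\in\ker M$ and $y\perp\ker M$, and set $h_0(x)=My-q(v)$. This is the product of a linear isomorphism and $-q$, so it also has even degree.

No convex combination of $h_0$ and $h$ vanishes at a small $x\ne0$. At such a zero, the component in $\operatorname{im}M$ would give $\|y\|=O(\|x\|^2)$. The other component would then be $-q(v)+o(\|x\|^2)\ne0$. Hence $h$ has even degree on small balls about $0$.

However, if $0$ is an asymptotically stable fixed point of a continuous map $F$, then $\mathrm{id}-F$ has degree one on small balls about $0$ [12]. This is a contradiction.

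*Case 2: No eigenvalue is a root of unity.* There is an eigenvalue $\mu$ with $|\mu|=1$ such that $\mu^2$ is not an eigenvalue. Otherwise, repeated squaring would produce infinitely many eigenvalues. Let $Av=\mu v$ with $v\ne0$, and put $a_t=\operatorname{Re}(\mu^tv)$. Since $\mu$ is not real, $\inf_t\|a_t\|>0$.

We have $Q(a_t)=q_0+\operatorname{Re}(\mu^{2t}q_2)$ for fixed vectors $q_0,q_2$. The bounded sequence
$$b_t=(I-A)^{-1}q_0+\operatorname{Re}\big(\mu^{2t}(\mu^2I-A)^{-1}q_2\big)$$
satisfies $b_{t+1}=Ab_t+Q(a_t)$. Consequently, for small $s>0$, the sequence $x_t=sa_t+s^2b_t$ satisfies
$$\|x_t\|\ge cs,\qquad \|x_{t+1}-F(x_t)\|=o(s^2),$$
uniformly in $t$. The sequence $0,x_1,x_2,\dots$ violates (G) for small $s$ and large $T$. $\square$

Proposition 1 shows that every finite product of Jacobians has spectral radius less than one. The joint spectral radius could still equal one. To exclude this, we rescale the period maps of nearly extremal periodic sequences and pass to a limit.

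Let $\rho(\mathcal M)=1$, and take the $i$th sequence from Lemma 1(b), with period $\ell$. Suppressing the index $i$, put $\tau=Nd\ell$ and $P=A_{\tau,0}=U^{Nd}$. For $x\in\mathbb R^d$ and $\mathbf v=(v_0,\dots,v_{\tau-1})$, define
$$Yx=(A_{t,0}x)_{t<\tau},\qquad \mathcal T\mathbf v=\Big(\sum_{s<t}A_{t,s+1}v_s\Big)_{t<\tau},\qquad \mathcal C\mathbf v=\sum_{s<\tau}A_{\tau,s+1}v_s.$$
Further, let
$$\mathcal B=\{\mathcal C\mathbf v:\|\mathbf v\|_1\le1\},\qquad \nu=\max\{1,\|\mathcal T\|_{1\to2},\|Y\mathcal C\|_{1\to2}\}.$$

**Lemma 2.** *There is $C_1$ such that the following hold for all large $i$.*

(a) *$\|YPx\|_2\le C_1\|Yx\|_2$ for all $x$, and $P\mathcal B\subseteq C_1\mathcal B$.*

(b) *There are $b\in\mathcal B$ and a monic polynomial $\chi$ of degree $k$ with $\|Yb\|_2\ge\nu/C_1$ and $\chi(P)b=0$. The moduli of all roots of $\chi$ tend to one as $i\to\infty$.*

See Appendix B for the proof.

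**Proof of Theorem 3.** The second-order Taylor remainders are $o(\|z\|^2)$, uniformly over $\mathcal F$. After decreasing $\delta$, they can be absorbed into the left side of (G). We may therefore assume that all maps have the form $Az+Q(z)$, with uniformly bounded coefficients.

Let $\mathcal M$ be the set of linear parts. By Proposition 1, every finite product from $\mathcal M$ has spectral radius less than one. The Berger–Wang formula [14] states that
$$\rho(\mathcal M)=\limsup_{t\to\infty}\ \max_{A_0,\dots,A_{t-1}\in\mathcal M}\rho(A_{t,0})^{1/t},$$
so $\rho(\mathcal M)\le1$. Suppose that $\rho(\mathcal M)=1$. For each $i$, choose a periodic sequence of maps $A_tz+Q_t(z)$ whose linear parts are those considered above.

*Step 1: Rescaling.* The map $\mathbf Q(\mathbf z)=(Q_t(z_t))_{t<\tau}$ satisfies
$$\|\mathbf Q(\mathbf z)-\mathbf Q(\mathbf z')\|_1\le K_2(\|\mathbf z\|_2+\|\mathbf z'\|_2)\|\mathbf z-\mathbf z'\|_2,\tag{7}$$
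with $K_2$ independent of $i$. A trajectory $\mathbf z$ over $\tau$ steps, from $x$ to $x^+$ and with disturbances $\mathbf w$, is described by
$$\mathbf z=Yx+\mathcal T\mathbf v,\qquad x^+=Px+\mathcal C\mathbf v,\qquad \mathbf v=\mathbf Q(\mathbf z)+\mathbf w.$$
The matrix $S=(Y^\top Y)^{1/2}$ is invertible. Set
$$\hat x=\nu Sx,\qquad \hat{\mathbf z}=\nu\mathbf z,\qquad \hat{\mathbf v}=\nu^2\mathbf v,\qquad \hat{\mathbf w}=\nu^2\mathbf w.$$
The equations keep their form, with the same $\mathbf Q$ and with
$$\hat Y=YS^{-1},\qquad \hat{\mathcal T}=\mathcal T/\nu,\qquad \hat P=SPS^{-1},\qquad \hat{\mathcal C}=S\mathcal C/\nu.$$
Here $\hat Y$ is an isometry, $\hat{\mathcal T}$ and $\hat{\mathcal C}$ have norm at most one on $\ell^1$, and $\|\hat P\|\le C_1$. Both sides of (G) scale by $\nu^2$, so its constant is unchanged. Let $\hat{\mathcal B}=S\mathcal B/\nu\subseteq\mathbb B_1$.

*Step 2: Uniform estimates for the period maps.* Choose $r\in(0,1]$ small, depending only on $K_2$ and $\delta$. For $\|\hat x\|<r$, the contraction principle and (7) give a solution $Z(\hat x)$ of
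$$Z=\hat Y\hat x+\hat{\mathcal T}\mathbf Q(Z),\qquad \tfrac12\|\hat x\|\le\|Z\|_2\le2\|\hat x\|.$$
Define
$$\Phi_i(\hat x)=\hat P\hat x+\hat{\mathcal C}\mathbf Q(Z(\hat x)).$$
For small $r$, the same iteration converges for complex $\hat x$. The maps $\Phi_i$ are therefore holomorphic and uniformly bounded on the complex ball of radius $r$. Also, $D\Phi_i(0)=\hat P$, and $\Phi_i(\hat x)-\hat P\hat x\in\hat{\mathcal B}$ for real $\hat x$.

Given $\mathbf e$ with $\|\mathbf e\|_1\le r$, choose $\hat{\mathbf v}=\mathbf Q(Z(\hat x))+\mathbf e$. Then
$$\hat x^+=\Phi_i(\hat x)+\hat{\mathcal C}\mathbf e,\qquad \hat{\mathbf z}=Z(\hat x)+\hat{\mathcal T}\mathbf e.$$
By (7), the required disturbance $\hat{\mathbf w}=\hat{\mathbf v}-\mathbf Q(\hat{\mathbf z})$ satisfies $\|\hat{\mathbf w}\|_1\le2\|\mathbf e\|_1$. Moreover,
$$\|\hat x\|^2\le8\|\hat{\mathbf z}\|_2^2+8\|\mathbf e\|_1,$$
and the unscaled states have norm at most $3r/\nu\le\delta$.

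We concatenate such pieces, with $\mathbf e=0$ in the last one, and apply (G). This gives
$$\sum_{j=0}^J\|\hat x_j\|^2\le C\sum_{j=0}^{J-1}\|\mathbf e_j\|_1\tag{8}$$
whenever $\hat x_0=0$, $\hat x_{j+1}=\Phi_i(\hat x_j)+\hat{\mathcal C}\mathbf e_j$, $\|\hat x_j\|<r$ and $\|\mathbf e_j\|_1\le r$. The constant is independent of $i$ and $J$.

*Step 3: Passage to the limit.* By Montel's theorem and compactness, there is a subsequence along which:

- $\Phi_i\to\Phi$ locally uniformly, where $\Phi$ is analytic, and $\hat P\to P_\infty=D\Phi(0)$;
- $\hat{\mathcal B}\to\mathcal B_\infty$ in the Hausdorff metric;
- $Sb/\nu\to b_\infty$ and $\chi\to\chi_\infty$.

Let $W=\operatorname{span}\mathcal B_\infty$. We have $P_\infty\mathcal B_\infty\subseteq C_1\mathcal B_\infty$ and $\Phi(x)-P_\infty x\in\mathcal B_\infty$. Hence $\Phi$ maps a neighborhood of $0$ in $W$ into $W$. Since $\mathcal B_\infty$ is convex and symmetric, it contains a ball of $W$ of some radius $\beta>0$.

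The map $\Phi|_W$ has property (G). To see this, take $x_0=0,x_1,\dots,x_J$ in a sufficiently small fixed ball of $W$, and let $g_j=x_{j+1}-\Phi(x_j)\in W$. Each $g_j$ is a limit, as $i\to\infty$, of vectors $\hat{\mathcal C}\mathbf e_j$ with $\|\mathbf e_j\|_1\le\|g_j\|/\beta\le r$. The corresponding states $\hat x_j$ converge to $x_j$. Thus (8) gives
$$\sum_{j=0}^J\|x_j\|^2\le\frac C\beta\sum_{j=0}^{J-1}\|g_j\|.$$

Proposition 1 now implies $\rho(P_\infty|_W)<1$. On the other hand, Lemma 2(b) gives $b_\infty\in W\setminus\{0\}$ and $\chi_\infty(P_\infty)b_\infty=0$, where all roots of $\chi_\infty$ lie on the unit circle. So $P_\infty|_W$ has an eigenvalue of modulus one, a contradiction. $\square$

This completes the proof of Theorem 1. The first of the following examples shows that its growth orders are optimal. The second shows that aperiodic cost sequences are needed.

**Example 1.** Let $x_{t+1}=u_t+w_t$ be scalar, let $\mathcal V$ consist of the cost $L(y)=\|y\|^p$, and use
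$$u=g_a(x)=\frac{x}{(1+|x|^a)^{1/a}},\qquad a>0.$$
Since $g_a'(0)=1$, statement (ii) fails. The map $g_a$ is $C^2$ for $a>1$, has a Lipschitz derivative for $a=1$, and is $C^1$ for $a<1$. Apart from smoothness when $a\le1$, Assumptions 1–4 hold.

Without disturbances, $|x_t|^{-a}=|x_0|^{-a}+t$ for $x_0\ne0$. The regret is thus bounded whenever $p>a$. Choosing $1<a<p$ shows that case (A) fails for every $p>1$. Choosing $a<1=p$ shows that it fails for $C^1$ closed loops.

With disturbances, the trajectories are bounded and satisfy
$$|x_{t+1}|\le|x_t|-c|x_t|^{1+a}+|w_t|.$$
Summation gives bounded regret for $p=1+a$. Thus case (B) fails for every $p>2$. Choosing $a=1$ shows that, for $p=2$, the $C^2$ assumption cannot be weakened to a Lipschitz derivative.

**Example 2.** There are matrices $M_1,M_2\in\mathbb R^{2\times2}$ with joint spectral radius one such that every finite product has spectral radius less than one [16]. Consider $x_{t+1}=u_t$ with the two costs $L^{(i)}(y)=i\|y\|$. After seeing $L^{(i)}$, apply
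$$u=\frac{M_ix}{\sqrt{1+\|x\|^2}}.$$
Assumptions 1–4 hold. The norm of each trajectory is at most that of the corresponding linear trajectory. Hence every periodic cost sequence gives global exponential convergence and finite regret.

Nevertheless, Theorem 2 and (2) give a sequence of path length zero with unbounded regret. No modification of the higher-order terms that respects Assumptions 2–4 can make the dynamic regret bounded.

## 4. CONCLUSION

For smooth, detectable closed loops with bounded trajectories, exponential stability under switching among costs with a common minimizer implies bounded dynamic regret, without any dwell time. The converse holds for costs of linear growth under Assumption 4. It also holds for costs of quadratic growth if the regret bound accounts for disturbances on all closed-loop states. In both cases, bounded regret is decided by global attractivity and a joint spectral radius, and the growth order is optimal in the $C^2$ class.

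We do not know whether Assumption 4 can be removed. Closed loops that are nonsmooth at their equilibria, and disturbances that act on only some of the states, are not covered by the equivalence.

## Appendix A. Proof of Lemma 1

Let $k$ be the largest integer with $\rho(\wedge^k\mathcal M)=1$. Products of length $N$ have norm at most $\mu=\mu_N\ge1$, where $\mu_N=e^{o(N)}$. Their $(k+1)$st exterior powers have norm at most $C\lambda^N$ for some $\lambda\in(0,1)$.

*Parts (a) and (b).* We use the following standard fact [15, Chapters 1–2]. A compact set of matrices with joint spectral radius one has a simultaneous block triangular form in which some diagonal block has joint spectral radius one and is nonexpansive in a suitable norm $\|\cdot\|_*$.

Apply this to $\wedge^k\mathcal M$. For a product $M$ from $\mathcal M$, let $B(M)$ be this block of $\wedge^kM$. The map $B$ is multiplicative, and $\|\wedge^kM\|\ge c_0\|B(M)\|_*$ for some $c_0>0$.

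For every length, some product has $\|B(M)\|_*=1$. By compactness and nonexpansiveness, there are a sequence $(A_t)$ and a vector $v_0$ such that $v_t=B(A_{t,0})v_0$ has $\|v_t\|_*=1$ for all $t$. Then $\|B(A_{t,s})\|_*=1$ for all $s\le t$, which proves (a).

Choose $s_i<t_i$ such that $v_{s_i}$ and $v_{t_i}$ have the same limit, and put $U_i=A_{t_i,s_i}$. Every limit point of the bounded sequence $B(U_i)$ has eigenvalue one. Hence $\rho(B(U_i))\to1$, and so $\rho(\wedge^kU_i)\to1$.

Repeat the factors of $U_i$ periodically. A product $M$ of $2N$ consecutive factors occurs inside $U_i^{2N}$. Nonexpansiveness gives $\|B(M)\|_*\ge\rho(B(U_i))^{2N}$. For any fixed $N$, the periodic sequence is therefore regular for large $i$. This proves (b).

*Part (c).* For a regular sequence, $\|\wedge^kG_j\|\ge c_0\mu^{-k}/2$. The $(k+1)$st singular value of $G_j$ is therefore at most $\varepsilon:=C\lambda^N\mu^k$, for a suitable constant $C$. The product of $\varepsilon$ with any fixed power of $\mu$ tends to zero as $N\to\infty$.

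Write $G_j=\left[\begin{smallmatrix}G_j^{11}&G_j^{12}\\G_j^{21}&G_j^{22}\end{smallmatrix}\right]$ in the stated coordinates. Its second block column has norm at most $\varepsilon$. Deleting this column from $G_j$ and $G_{j+1}$ changes $\wedge^k(G_{j+1}G_j)$ by at most $2k\mu^{2k-1}\varepsilon$. After the deletion, its norm is at most $\mu^k|\det G_j^{11}|$. For large $N$, we obtain
$$|\det G_j^{11}|\ge c_0\mu^{-k}/4,\qquad \|(G_j^{11})^{-1}\|\le4\mu^{2k-1}/c_0.$$
Thus there is $\alpha=e^{o(N)}\ge1$ such that every $G$ within $\varepsilon$ of $G_j$ satisfies
$$\|G\|\le\alpha,\qquad \|(G^{11})^{-1}\|\le\alpha,\qquad \|G^{12}\|,\|G^{22}\|\le2\varepsilon.$$
Put $\kappa=8\alpha^2$, and fix $N$ so large that also $8\alpha\varepsilon(1+\kappa)\le1$. For $\|H\|\le\kappa$, let
$$D=G^{11}+G^{12}H,\qquad H^+=(G^{21}+G^{22}H)D^{-1},\qquad \Lambda=G^{22}-H^+G^{12}.$$
Then $\|D^{-1}\|\le2\alpha$, $\|H^+\|\le4\alpha^2=\kappa/2$, and $\|\Lambda\|\le1/(4\alpha)$. If $\tilde D,\tilde H^+$ correspond to a second matrix $\tilde H$, direct calculation gives
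$$H^+-\tilde H^+=\Lambda(H-\tilde H)\tilde D^{-1},\qquad [-H^+\ \ I]G=\Lambda[-H\ \ I].$$
This proves (c).

*Part (d).* On the domain in (c), both $H^+$ and $\log|\det D|$ are Lipschitz in $(G,H)$, uniformly in $j$. Propagate $H$ by the matrices $G_j'$, and propagate any $\tilde H$ of norm at most $\kappa$ by the matrices $G_j$. The resulting graph matrices satisfy
$$\|H_{j+1}-\tilde H_{j+1}\|\le\tfrac12\|H_j-\tilde H_j\|+C\|G_j'-G_j\|.$$
Let $D,\tilde D$ now denote the upper blocks after $J$ steps. They are the products of the one-step matrices, so summation yields
$$\big|\log|\det D|-\log|\det\tilde D|\big|\le C+C\sum_{j<J}\|G_j'-G_j\|.$$

The $k$-vectors $\wedge^k\left[\begin{smallmatrix}I\\\tilde H\end{smallmatrix}\right]$ with $\|\tilde H\|\le\kappa$ span $\wedge^k\mathbb R^d$, because their coordinates are linearly independent polynomials in $\tilde H$. Hence $\tilde H$ can be chosen so that
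$$c\|\wedge^kA_{JN,0}\|\le\Big\|\wedge^k\Big(A_{JN,0}\begin{bmatrix}I\\\tilde H\end{bmatrix}\Big)\Big\|\le(1+\kappa)^k|\det\tilde D|,$$
with $c$ independent of $J$. The last two estimates prove (d). $\square$

## Appendix B. Proof of Lemma 2

All constants in this proof are independent of $i$.

*Part (a).* Put $m=Nd$. Let $Y_0$ and $\mathcal B_0$ be defined like $Y$ and $\mathcal B$, with $\ell$ in place of $\tau$. Then
$$\|Yx\|_2^2=\sum_{j<m}\|Y_0U^jx\|_2^2,\qquad \mathcal B=\operatorname{conv}\bigcup_{j<m}U^j\mathcal B_0.$$
Since $\rho(U)\le1$, the Cayley–Hamilton theorem expresses $U^m$ as a combination of $U^{m-d},\dots,U^{m-1}$ whose coefficients have absolute sum at most $2^d$. Hence $\|YUx\|_2\le(1+2^d)\|Yx\|_2$ and $U\mathcal B\subseteq2^d\mathcal B$. Applying these estimates $m$ times proves (a).

*Part (b).* Choose the coordinates in Lemma 1 periodically. By Lemma 1(c), the map $H\mapsto H^+$, composed over $\tau/N$ blocks, has a fixed point. This gives a periodic sequence $H_j$ whose graphs $E_j$ satisfy $G_jE_j=E_{j+1}$.

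The last inequality in Lemma 1(c) shows that $P$ has spectral radius at most $1/2$ on $\mathbb R^d/E_0$. Since $\rho(P)\le1$ and $\rho(\wedge^kP)\to1$, the $k$ largest eigenvalue moduli of $P$ tend to one. For large $i$, these eigenvalues are therefore the roots of the characteristic polynomial $\chi$ of $P|_{E_0}$.

Define
$$\nu_c=\max\big\{\|(A_{t,s}e)_{s\le t<s+2\tau}\|_2:\ s=jN,\ e\in E_j,\ \|e\|=1\big\}\ge1.$$
We first show that $\nu\le C\nu_c$. Operator norms on $\ell^1$ are attained at unit impulses. It therefore suffices to bound $y_t=A_{t,s}v$ on $[s,s+2\tau)$, for arbitrary $s$ and $\|v\|=1$.

Let $j_0=\lceil s/N\rceil$. For $j\ge j_0$, write $y_{jN}=y_j^c+(0,c_j)$ with $y_j^c\in E_j$. Lemma 1(c) gives $\|c_j\|\le C2^{-(j-j_0)}$. Put
$$e_{j_0}=y^c_{j_0},\qquad e_{j+1}=y^c_{j+1}-G_jy_j^c=G_j(0,c_j)-(0,c_{j+1}).$$
Then $e_j\in E_j$ and $\|e_j\|\le C2^{-(j-j_0)}$. For $jN\le t<(j+1)N$, we have
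$$y_t=\sum_{l=j_0}^jA_{t,lN}e_l+A_{t,jN}(0,c_j).$$
There are fewer than $N$ terms before time $j_0N$, and they are bounded. The triangle inequality now gives $\nu\le C\nu_c$.

Finally, let $(s,e)$ attain $\nu_c$. By periodicity, we may take $0<s\le\tau$. Put $y_t=A_{t,s}e$ and $b=y_\tau$. Then $b\in\mathcal B\cap E_0$, so $\chi(P)b=0$.

The restriction of $A_{s+\tau,s}$ to $E_{s/N}$ is conjugate to $P|_{E_0}$. Writing $\chi_l$ for the coefficients of $\chi$, we obtain
$$\sum_{l=0}^k\chi_l\,y_{t+l\tau}=0\qquad(t\ge s).$$
For large $i$, we have $|\chi_0|\ge1/2$ and $|\chi_l|\le2^k$. The values of $y$ on $[s,\tau)$ are thus combinations, with bounded coefficients, of its values on the next $k$ intervals of length $\tau$.

On $[l\tau,(l+1)\tau)$ with $l\ge1$, the sequence $y$ equals $YP^{l-1}b$. Part (a) therefore gives $\nu_c\le C\|Yb\|_2$. Together with $\nu\le C\nu_c$, this proves (b). $\square$
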